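# A Short Proof of Jeroslow's Limiting Lagrangean Theorem in $R^n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeroslow's limiting Lagrangean theorem concerns a convex program in $R^n$ of finite value, with any number of constraints. It assumes that the relative interior of the underlying convex set contains a feasible point and lies in the relative interior of each function's domain. It concludes that, after an arbitrarily small perturbation in one fixed direction, affine minorants of finitely many of the functions certify the optimal value.

We give a short proof of the whole theorem, including its description of admissible directions. The proof uses only separation, the accessibility lemma, and continuity of a convex function on the relative interior of its domain. One perturbation of the separating vector replaces the three auxiliary programs of the original argument.

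**Key Words:** 1) Limiting Lagrangean; 2) Convex programming; 3) Affine minorant; 4) Duality gap.

---

Our subject is the convex program

$$\text{(CP)}\qquad \inf f_0(x)\quad\text{subject to}\quad f_h(x)\le 0\ \ (h\in H),\quad x\in K\subseteq R^n,$$

with an arbitrary index set $H$ and finite value $v(P)$. Under the relative interior hypotheses of Section 2, Jeroslow [6] found $w_0,w_1\in R$ and $w\in R^n$ such that every $0<\theta\le1$ admits multipliers $\lambda_h\ge0$, finitely many of them nonzero, with

$$\text{(DE)}\qquad (1+\theta w_0)f_0(x)+\theta(wx+w_1)+\sum_{h\in H}\lambda_hf_h(x)\ge v(P)\quad\text{for all }x\in K.$$

His main result [6, Theorem 3] says more. It replaces each function by an affine minorant, gives an inequality valid on all of $R^n$, and obtains $(w_0,w,w_1)$ from any relative interior point of an explicit cone $C$. We prove this full statement as Theorem 1.

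The difficulty is to show that $(1,0,-v(P))$ lies in the closure of $C$. A vector separating it from $C$ ought to yield a feasible point of value less than $v(P)$, but there are two obstacles. The vector may represent a direction instead of a point, and a point it represents may be feasible only for the closures of the data. We remove both obstacles at once, by adding to the vector a small multiple of $(f_0(x^0),x^0,1)$, where $x^0$ is a feasible relative interior point of $K$. The sum always represents a feasible point of (CP) itself.

The cone $C$, the use of accessibility in it, and the grouping of linear inequalities into minorants come from [6] and the work of Duffin and Jeroslow [4]. Those authors also move points toward $x^0$, in order to compare (CP) with its closure [6, Lemma 3]. Adding a feasible point to a homogeneous solution is familiar from proofs of the inhomogeneous Farkas lemma. Our contribution is to let a single step serve both purposes, so that no intermediate program is needed.

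Other approaches to limiting Lagrangeans use convex duality theory (Borwein [1]), Helly's theorem together with results on one-dimensional perturbations (Borwein [2]), or recession conditions (Karney and Morley [7]). Goberna and Volle [5] outline this history. We return to the comparison in Section 4.

## Section 1: Three Standard Facts About Convexity

We write $\operatorname{cl}$ for closure, $\operatorname{relint}$ for relative interior, and $xy$ for the scalar product. The epigraph of $f:D\to R$ is $\operatorname{epi}(f)=\{(z,x)\mid x\in D,\ z\ge f(x)\}$. Only the following results are used without proof.

**Separation** [8, Theorem 11.5 and Corollary 11.7.1]. A closed convex set in a finite-dimensional space is an intersection of closed half-spaces. If $C$ is a nonempty convex cone and

$$C^*=\{y\mid yq\ge0\text{ for all }q\in C\},$$

then every $c$ satisfying $yc\ge0$ for all $y\in C^*$ belongs to $\operatorname{cl}C$.

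**Accessibility** [8, Theorems 6.1 and 6.2]. A nonempty convex set $S$ has nonempty relative interior. If $c\in\operatorname{cl}S$, $u\in\operatorname{relint}S$ and $0<\theta\le1$, then $(1-\theta)c+\theta u\in\operatorname{relint}S$.

**Continuity** [8, Theorem 10.1]. A convex function $f:D\to R$ is continuous, relative to $D$, at each point of $\operatorname{relint}D$. In particular,

$$x\in\operatorname{relint}D\ \text{ and }\ (z,x)\in\operatorname{cl}\operatorname{epi}(f)\quad\text{imply}\quad f(x)\le z.\tag{1}$$

## Section 2: The Constraint Qualification and the Cone $C$

Our standing assumptions are those of [6]. The set $K$ is nonempty and convex. For each $h\in\{0\}\cup H$, the function $f_h$ is convex and real-valued on a convex set $D_h\subseteq R^n$, with

$$K\subseteq D_h,\qquad \operatorname{relint}K\subseteq\operatorname{relint}D_h.$$

The symbols $-1$ and $0$ are not in $H$. Neither $K$ nor any $f_h$ need be closed. The constraint qualification is:

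**(CQ)** Some $x^0\in\operatorname{relint}K$ is feasible in (CP).

Fix any descriptions by linear inequalities, with disjoint index sets:

$$\operatorname{cl}K=\{x\mid a^jx\ge a_0^j,\ j\in I(-1)\},\tag{2}$$

$$\operatorname{cl}\operatorname{epi}(f_h)=\{(z,x)\mid b^jz+a^jx\ge a_0^j,\ j\in I(h)\},\qquad h\in\{0\}\cup H.\tag{3}$$

One possible choice, the one made in [6], consists of all supporting half-spaces. Each $b^j$ is nonnegative, because $z$ can be increased indefinitely in an epigraph.

Let $C\subseteq R^{n+2}$ be the set of finite nonnegative combinations of the vectors

$$\begin{aligned}&(b^j,a^j,-a_0^j), && j\in I(0),\\ &(0,a^j,-a_0^j), && j\in I(h),\ h\in\{-1\}\cup H,\\ &(0,0,1).\end{aligned}\tag{4}$$

Taking scalar products with these generators shows that $(z,x,1)\in C^*$ if and only if

$$x\in\operatorname{cl}K,\qquad (z,x)\in\operatorname{cl}\operatorname{epi}(f_0),\qquad (0,x)\in\operatorname{cl}\operatorname{epi}(f_h)\ \text{ for all }h\in H.\tag{5}$$

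**Lemma 1:** If (CQ) holds and $v(P)$ is finite, then $(1,0,-v(P))\in\operatorname{cl}C$.

**Proof:** Let $(z,x,r)\in C^*$. By separation, it suffices to show that $z\ge r\,v(P)$.

We have $r\ge0$, since $(0,0,1)\in C$. Also $(f_0(x^0),x^0,1)\in C^*$, by (5). For each $\varepsilon>0$, the equation

$$(z,x,r)+\varepsilon\,(f_0(x^0),x^0,1)=(r+\varepsilon)\,(z_\varepsilon,x_\varepsilon,1)\tag{6}$$

therefore defines a vector $(z_\varepsilon,x_\varepsilon,1)\in C^*$, so that $(z_\varepsilon,x_\varepsilon)$ satisfies (5). In particular, every $x_\varepsilon$ is in $\operatorname{cl}K$. Since

$$x_\varepsilon=\frac{r+\varepsilon/2}{r+\varepsilon}\,x_{\varepsilon/2}+\frac{\varepsilon/2}{r+\varepsilon}\,x^0,$$

accessibility places $x_\varepsilon$ in $\operatorname{relint}K$, and hence in every $\operatorname{relint}D_h$.

Now (1) and (5) show that $x_\varepsilon$ is feasible in (CP) and that $z_\varepsilon\ge f_0(x_\varepsilon)\ge v(P)$. Thus

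$$z+\varepsilon f_0(x^0)\ge(r+\varepsilon)\,v(P).$$

Let $\varepsilon\searrow0$.

Q.E.D.

## Section 3: The Main Result

**Theorem 1** (Jeroslow [6, Theorem 3]): Under the standing assumptions of Section 2, let (CQ) hold and let $v(P)$ be finite.

Then there are $w_0,w_1\in R$ and $w\in R^n$ with the following property. For each $0<\theta\le1$ there are scalars $\lambda_h\ge0$ $(h\in H)$, only finitely many nonzero, and affine functions $g$ and $\ell_h$ $(h\in\{0\}\cup H)$ on $R^n$, which satisfy:

*Condition 1:* $g(x)\le0$ for all $x\in K$.

*Condition 2:* $\ell_h(x)\le f_h(x)$ for all $x\in D_h$ and $h\in\{0\}\cup H$.

*Condition 3:* For all $x\in R^n$,

$$g(x)+(1+\theta w_0)\,\ell_0(x)+\theta(wx+w_1)+\sum_{h\in H}\lambda_h\ell_h(x)\ge v(P).$$

Moreover, for any $u\in\operatorname{relint}C$ one may take

$$(w_0,w,w_1)=u-(1,0,-v(P)),\tag{7}$$

and then $1+\theta w_0\ge0$.

**Proof:** Take any $u$ in the nonempty set $\operatorname{relint}C$, and define $(w_0,w,w_1)$ by (7). By Lemma 1 and accessibility,

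$$(1+\theta w_0,\ \theta w,\ \theta w_1-v(P))=(1-\theta)(1,0,-v(P))+\theta u\in C.\tag{8}$$

Expand this vector as a finite combination of the generators (4), with coefficient $\varphi_j\ge0$ on the generator indexed by $j$, and $\varphi\ge0$ on $(0,0,1)$. With $b^j=0$ for $j\in I(-1)$, put

$$\lambda_h=\sum_{j\in I(h)}\varphi_jb^j,\qquad m_h(x)=\sum_{j\in I(h)}\varphi_j(a_0^j-a^jx),\qquad h\in\{-1,0\}\cup H.$$

Only finitely many $\lambda_h$ and $m_h$ are nonzero. The first coordinate of the expansion gives $1+\theta w_0=\lambda_0\ge0$. Its scalar product with $(0,x,1)$ gives

$$\sum_{h\in\{-1,0\}\cup H}m_h(x)+\theta(wx+w_1)=v(P)+\varphi\ge v(P)\quad\text{for all }x\in R^n.\tag{9}$$

By (2) and (3),

$$m_{-1}\le0\ \text{ on }K,\qquad m_h\le\lambda_hf_h\ \text{ on }D_h\quad(h\in\{0\}\cup H).\tag{10}$$

Let $g$ be the sum of the $m_h$ with $\lambda_h=0$, including $m_{-1}$. When $\lambda_h>0$, put $\ell_h=m_h/\lambda_h$.

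For the remaining $h\in\{0\}\cup H$, put $\ell_h(x)=(a_0^j-a^jx)/b^j$ for any $j\in I(h)$ with $b^j>0$. This minorizes $f_h$ by (3). Such a $j$ exists, since otherwise the set (3) would contain the whole vertical line over $x^0$, contrary to (1).

Conditions 1 and 2 now follow from (10) and $K\subseteq D_h$, and Condition 3 is (9).

Q.E.D.

**Corollary 1** ([6, Corollary 3]): Under the hypotheses of Theorem 1, its $w_0,w,w_1$ and $\lambda_h$ satisfy (DE).

**Proof:** For $x\in K$, drop $g(x)$ from Condition 3 and replace each $\ell_h(x)$ by $f_h(x)$. The coefficients of the $\ell_h$ are nonnegative, so the left side does not decrease.

Q.E.D.

## Section 4: Relationship to the Usual Lagrangean and to Earlier Proofs

Keep the hypotheses of Theorem 1. Let $d(\theta)$ be the supremum, over finitely nonzero multipliers $\lambda_h\ge0$, of the infimum over $K$ of the left side of (DE). Thus $d(0)$ is the value of the usual Lagrangean dual. For any feasible $x$ and $0<\theta\le1$, Corollary 1 gives

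$$v(P)\le d(\theta)\le(1+\theta w_0)f_0(x)+\theta(wx+w_1).$$

Letting $\theta\searrow0$ and then taking the infimum over feasible $x$, we recover the limiting Lagrangean equation [6, equation (50)]:

$$\lim_{\theta\searrow0}d(\theta)=v(P).$$

Our argument also covers closed data. Suppose that $K$ and all the epigraphs are closed, that $K\subseteq D_h$ for every $h$, and that $v(P)$ is finite. Then (1) holds at every $x$, and (5) already implies that $x$ is feasible. The proofs therefore work with any feasible $x^0$, without (CQ) or the inclusions of relative interiors.

The proof in [6] uses the three facts of Section 1, and in addition passes through three auxiliary programs: the restriction of (CP) to $\operatorname{relint}K$, the closure of (CP), and a semi-infinite linear program. The work attached to these is avoided as follows.

1. The comparison of the first two programs with (CP) [6, Lemma 3 and Corollary 1] is unnecessary, because (6) produces points feasible in (CP).
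2. The inhomogeneous theorem on linear systems [6, Theorem 1], with its separate treatment of recession directions, is unnecessary, because (6) treats $r=0$ and $r>0$ alike.
3. The subgradient argument that linearizes the constraints [6, Lemma 4 and Corollary 2] is unnecessary, because setting $z=0$ in (3) suffices. This is also why we can allow arbitrary descriptions (2) and (3).

Conjugate duality yields a relative of Lemma 1 for closed data, by way of the biconjugate theorem; see [3, Lemma 5.2] for a modern form. To reach Theorem 1 from there, one must still compare (CP) with its closure, split a minorant of a sum into minorants of its terms, and relate the resulting set to $C$. None of these steps occurs above. Nor do we need Helly's theorem as in [2], or a duality theorem under a recession condition as in [7]. Our descriptions of [1] and [2] rest on their abstracts, and that of [7] on the account in [5], so the comparison with those three papers concerns the tools required.
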